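\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\def\bH{{\mathbb H}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Proximal extrapolated gradient methods without correction:\\ the full range of extrapolation and the optimal step size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal extrapolated gradient method is studied for monotone $L$-Lipschitz variational inequalities in Hilbert space. Chang, Liu, Bai and Yang proved convergence of an adaptive version for extrapolation parameters $\delta>(\sqrt5-1)/2$, with a linesearch correction when $\delta<1$. We show that the correction is never needed, that the exact range of extrapolation is $\delta>1/2$, and that their step size parameter can be enlarged for every $\delta$. For a constant step size $\lambda$, we prove that the condition $\lambda L<\delta^{-1}\sqrt{(2\delta-1)/(2\delta+1)}$, which a plane rotation makes necessary, is sufficient on two intervals of $\delta$. One of them contains the maximizer $\delta=(1+\sqrt5)/4$. The optimal threshold over all extrapolation parameters is therefore $\lambda L=\sqrt{10\sqrt5-22}\approx0.6006$. This exceeds the value $1/\sqrt3$ at which the reflected gradient method fails. An ergodic rate holds in all these ranges.
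\end{abstract}

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space, $F:\cH\to\cH$ is an operator, and $g:\cH\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous. The problem to be solved is
\begin{equation}\label{vi}
\text{find } x^*\in\cH\ \text{ s.t. }\ \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in\cH .
\end{equation}
It covers composite convex minimization, convex-concave saddle point problems and variational inequalities on closed convex sets. We suppose that its solution set $\cS$ is nonempty and that

\smallskip
\textbf{(A1)} $F$ is monotone on $\cH$;

\textbf{(A2)} $F$ is $L$-Lipschitz continuous on $\cH$, with $L>0$.
\smallskip

\noindent The proximal extrapolated gradient method (PEG) starts from $x_{-1}=x_0$ and iterates
\begin{equation}\label{peg}
y_n=x_n+\delta(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nF(y_n)).
\end{equation}

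The case $\delta=1$ is the reflected gradient method of Malitsky \cite{M15}, who proved convergence for $\lambda L<\sqrt2-1$; see \cite{M18,CV} for proximal and resolvent versions. Chang, Li and Yang \cite{CLY} report the improvement $\lambda L<1/2$ for projections and ask whether it holds for general $g$. Shehu \cite{S1} showed that $1/\sqrt3$ is the threshold for unconstrained affine problems, so no larger constant is possible when $\delta=1$. If $\partial g$ is replaced by an arbitrary maximal monotone operator, the constant cannot exceed $1/2$ \cite{S2}.

The work closest to the present one is that of Chang, Liu, Bai and Yang \cite{CLBY}. They predict $\lambda_n$ without knowing $L$, so that $\lambda_n\|F(y_n)-F(y_{n-1})\|\le\alpha\|y_n-y_{n-1}\|$. Their main result \cite[Theorems 1 and 2]{CLBY} gives weak convergence when
\begin{equation}\label{old}
\delta>\frac{\sqrt5-1}{2},\qquad \alpha<\kappa(\delta)=\frac1{\delta(1+\sqrt{1+A})},\qquad A=\frac{\delta^2}{\delta^2+\delta-1}.
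\end{equation}
Here $\max\kappa=1/2$. They assume that $g$ is continuous on its domain, and for $\delta<1$ they correct the step by a linesearch. They leave open whether smaller $\delta$ is possible, whether the correction can be dropped, and what happens between $\kappa(\delta)$ and their upper bound $2/(2\delta+1)$.

Recently, Ou, Themelis and Latafat \cite{OTL} treated every $\delta>1/2$ for the forward-reflected-backward method, which extrapolates the values of $F$ and agrees with \eqref{peg} for affine $F$ and constant steps. Their sufficient bound on $\lambda L$ is at most $\sqrt6/10$. Their Example 2.1 shows that on a plane rotation convergence requires $\delta>1/2$ and $\lambda L<\kappa^*(\delta)$, where
\begin{equation}\label{star}
\kappa^*(\delta):=\frac1\delta\sqrt{\frac{2\delta-1}{2\delta+1}} .
\end{equation}

Our purpose is to approach this necessary condition, and to attain it, for nonlinear $F$ and general $g$. First, we prove that the algorithm of \cite{CLBY}, with no correction and no continuity assumption on $g$, converges whenever $\delta>1/2$ and $\alpha<\bar\kappa(\delta)$, where
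\begin{equation}\label{bar}
\bar\kappa(\delta):=\frac1{2\delta(2\delta+1)}\times
\begin{cases}
2\sqrt{4\delta-2},&1/2<\delta\le3/4,\\
4\delta-1,&3/4\le\delta\le1,\\
\sqrt{12\delta^2-2\delta-1},&\delta\ge1 .
\end{cases}
\end{equation}
This bound is always larger than $\kappa(\delta)$ and is at least $0.845\,\kappa^*(\delta)$. Since $\bar\kappa(1)=1/2$, it also answers the question in \cite{CLY}. Secondly, for constant steps we prove that $\kappa^*(\delta)$ is the exact threshold for $\delta\in\,]1/2,23/40]$ and for $\delta$ near $\delta^*:=(1+\sqrt5)/4$. As $\delta^*$ maximizes $\kappa^*$, this determines the optimal step size bound for the whole family \eqref{peg}:
\[
\lambda L<\kappa^*(\delta^*)=\sqrt{10\sqrt5-22}=0.60056\ldots
\]

Section \ref{s2} collects the tools. Section \ref{s3} states the algorithm. Its convergence is proved in Section \ref{s31}, the sharp results in Section \ref{s32}, and the rates in Section \ref{s33}. Section \ref{s4} treats optimality, and Section \ref{s5} lists what remains open.

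\section{Preliminaries}\label{s2}

We write
\[
k=2\delta-1,\qquad K=2\delta+1,\qquad \Phi(x,y)=\langle F(x),y-x\rangle+g(y)-g(x).
\]
Thus $\Phi(\bar x,\cdot)\ge0$ for $\bar x\in\cS$. The first three facts can be found in \cite{BC}.

\begin{fact}\label{f1}
One has $p=\prox_{\lambda g}(x)$ if and only if $x-p\in\lambda\partial g(p)$. The operator $F+\partial g$ is maximal monotone and its set of zeros is $\cS$. In particular, its graph is sequentially weak-strong closed.
\end{fact}

\begin{fact}[Opial]\label{f2}
If $\|x_n-\bar x\|$ converges for each $\bar x\in\cS$ and all weak sequential cluster points of $\{x_n\}$ lie in $\cS$, then $\{x_n\}$ has a weak limit in $\cS$.
\end{fact}

\begin{fact}\label{f3}
If $a_n,b_n,c_n\ge0$, $\sum c_n<\infty$ and $a_{n+1}\le a_n-b_n+c_n$ for large $n$, then $\{a_n\}$ converges and $\sum b_n<\infty$.
\end{fact}

Let $\bH=\ell_2(\mathbb Z;\cH)$. A \emph{symbol} is a series $B(z)=\sum_{j\in\mathbb Z}B_jz^j$ on the circle $|z|=1$ whose coefficients are real and decay geometrically. It acts on $\bH$ by $(Bx)_n=\sum_jB_jx_{n+j}$. Parseval's identity gives the following.

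\begin{fact}\label{f4}
Products of symbols act by composition, and the adjoint of $B$ is $\bar B(z)=B(1/z)$. If $\re B\ge0$ on the circle, then $\langle Bx,x\rangle\ge0$ for all $x\in\bH$.
\end{fact}

\section{Proximal Extrapolated Gradient Method without Correction}\label{s3}

\begin{algo}[PEG for solving \eqref{vi}]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Fix $\delta>1/2$, $\alpha\in\,]0,\bar\kappa(\delta)[$, $x_0\in\cH$, $\lambda_0>0$, and numbers $\phi_n\ge1$ with $\sum(\phi_n-1)<\infty$. Put $y_0=x_0$, $x_1=\prox_{\lambda_0g}(x_0-\lambda_0F(x_0))$ and $n=1$.
\item[Step 1.] Put $y_n=x_n+\delta(x_n-x_{n-1})$ and
\[
\lambda_n=\min\Big\{\phi_{n-1}\lambda_{n-1},\ \frac{\alpha\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\Big\},
\]
where the quotient is $+\infty$ if its denominator vanishes.
\item[Step 2.] Put $x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nF(y_n))$, increase $n$ by one and go to Step 1.
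\end{description}
\end{algo}

\begin{rem}\label{r1}
For $\phi_n\equiv1$ this is \cite[Algorithm 1]{CLBY} with the correction deleted. Summable growth factors are a known device; see, e.g., \cite{S1}. By induction $\lambda_n\ge\min\{\lambda_0,\alpha/L\}$, and $\lambda_n/\prod_{j<n}\phi_j$ is nonincreasing. Hence $\lambda_n$ has a finite positive limit.
\end{rem}

We first compare the three bounds.

\begin{lem}\label{l1}
One has $\bar\kappa(\delta)>\kappa(\delta)$ for $\delta>(\sqrt5-1)/2$. Moreover, $\bar\kappa(\delta)\ge\sqrt{5/7}\,\kappa^*(\delta)$ for $\delta>1/2$, and $\bar\kappa/\kappa^*\to1$ as $\delta\downarrow1/2$.
\end{lem}

\begin{proof}
If $\delta\ge1$, then $\delta\kappa<1/2\le\delta\bar\kappa$. Otherwise put $t=4\delta-2\in\,]0.47,2[$. Since $20(1-t)^2+t^2(4t-1)>0$,
\[
1+A=\frac{2t(t+6)}{t^2+8t-4}>\frac5{2t}.
\]
The number $1/(\delta\bar\kappa)-1$ equals $(3+(1-\sqrt t)^2)/(2\sqrt t)$ for $t\le1$ and $3/(t+1)$ for $t\ge1$. Both are less than $\sqrt{5/(2t)}$, which proves the first claim. On the three intervals of \eqref{bar}, the ratio $(\bar\kappa/\kappa^*)^2$ equals
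\[
\frac2K,\qquad \frac34+\frac{(1-\delta)^2}{kK},\qquad \frac34-\frac{\delta-1}{2kK}.
\]
The other claims follow, because $kK\ge14(\delta-1)$.
\end{proof}

\subsection{Convergence Analysis}\label{s31}

For any sequence generated by \eqref{peg} with positive steps, define
\begin{gather*}
d_n=x_n-x_{n-1},\qquad e_n=y_n-y_{n-1}=(1+\delta)d_n-\delta d_{n-1},\\
v_n=-\frac{d_n}{\lambda_{n-1}}-F(y_{n-1})\in\partial g(x_n),\qquad
q_n=\lambda_n\big(F(y_n)-F(y_{n-1})\big)+\Big(1-\frac{\lambda_n}{\lambda_{n-1}}\Big)d_n .
\end{gather*}
For $n\ge2$ we also need the Bregman distances
\[
\beta_n=g(x_{n-1})-g(x_n)+\langle v_n,d_n\rangle\ge0,\qquad
\beta_n'=g(x_{n+1})-g(x_n)-\langle v_n,d_{n+1}\rangle\ge0 .
\]
Inequality \eqref{B} below is the basic estimate of \cite{M18,CLBY} with these distances retained. Keeping them allows us to add multiples of \eqref{I} of either sign.

\begin{lem}\label{l2}
For $n\ge2$ and $x\in\dom g$,
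\begin{equation}\label{I}
\langle d_{n+1}-d_n+q_n,d_{n+1}\rangle+\lambda_n(\beta_{n+1}+\beta_n')=0
\end{equation}
and
\begin{multline}\label{B}
\|x_{n+1}-x\|^2-\|x_n-x\|^2+\|d_{n+1}\|^2+2\langle q_n-d_n,d_{n+1}-\delta d_n\rangle\\
+2\lambda_n\big[(1+\delta)\Phi(x,x_n)-\delta\Phi(x,x_{n-1})+\beta_n'+\delta\beta_n\big]\le0 .
\end{multline}
\end{lem}

\begin{proof}
By definition $\lambda_n(F(y_n)+v_n)=q_n-d_n$, so $\lambda_n(v_{n+1}-v_n)=d_n-d_{n+1}-q_n$. As $\langle v_{n+1}-v_n,d_{n+1}\rangle=\beta_{n+1}+\beta_n'$, we get \eqref{I}.

The subgradient inequality for $v_{n+1}$ reads
\[
\langle d_{n+1},x_{n+1}-x\rangle+\lambda_n\big[\langle F(y_n),x_{n+1}-x\rangle+g(x_{n+1})-g(x)\big]\le0 .
\]
Since $x_{n+1}-y_n=d_{n+1}-\delta d_n$,
\begin{multline*}
\langle F(y_n),x_{n+1}-y_n\rangle+g(x_{n+1})\\
=\langle F(y_n)+v_n,d_{n+1}-\delta d_n\rangle+(1+\delta)g(x_n)-\delta g(x_{n-1})+\beta_n'+\delta\beta_n .
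\end{multline*}
Insert this, use $\langle F(y_n),y_n-x\rangle\ge\langle F(x),y_n-x\rangle$, and expand $2\langle d_{n+1},x_{n+1}-x\rangle$. The result is \eqref{B}.
\end{proof}

\begin{lem}\label{l3}
Let $\{x_n\}$ be generated by \eqref{peg}, with $\lambda_n\to\lambda\in\,]0,+\infty[$ and $\sum\|d_n\|^2<\infty$. Then $\{x_n\}$ converges weakly to a point of $\cS$.
\end{lem}

\begin{proof}
By (A2), $\sum\|q_n\|^2<\infty$, so the inner products in \eqref{B} are absolutely summable. Take $x=\bar x\in\cS$ and apply Fact \ref{f3} to $a_n=\|x_n-\bar x\|^2+2\delta\lambda_n\Phi(\bar x,x_{n-1})$. Since $(1+\delta)\lambda_n-\delta\lambda_{n+1}\to\lambda$, we find that $a_n$ converges and $\sum\Phi(\bar x,x_n)<\infty$. Hence $\|x_n-\bar x\|$ converges. Moreover,
\begin{equation}\label{res}
\|F(x_n)+v_n\|\le L\|d_n-\delta d_{n-1}\|+\|d_n\|/\lambda_{n-1}\to0 .
\end{equation}
Facts \ref{f1} and \ref{f2} finish the proof.
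\end{proof}

The energy in the next proof contains negative terms. The same difficulty led to the correction step in \cite{CLBY}. We overcome it by bounding the \emph{sum} of the energies from below.

\begin{thm}\label{t1}
Let $\delta>1/2$ and $0<\alpha<\bar\kappa(\delta)$. The sequence generated by Algorithm \ref{alg} satisfies $\sum\|d_n\|^2<\infty$ and converges weakly to a solution of \eqref{vi}.
\end{thm}

\begin{proof}
\emph{Step 1: a quadratic form.} Choose $\sigma>1/2$ and $\varepsilon>0$ from the table, and put $a=\bar\kappa^2/\varepsilon$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|cccc}
&\sigma&\varepsilon&a&c_+\\\hline
\frac12<\delta\le\frac34&2\delta^2&\frac1{\delta^2K}&\frac{2k}K&0\\
\frac34\le\delta\le1&2\delta^2&\frac{4\delta-1}{2\delta^2K}&\frac{4\delta-1}{2K}&\frac{2\delta(1-\delta)(4\delta-3)}K\\
\delta\ge1&3\delta-1&\frac1{2\delta}&\frac{12\delta^2-2\delta-1}{2\delta K^2}&\frac{4\delta(\delta-1)}{K^2}
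\end{array}
\]
In each row, substitution gives
\[
k-\varepsilon(\sigma-\delta)^2-a=c_+\ge0,\qquad 4\sigma+k-\varepsilon(\sigma+\delta)^2-aK^2=0 .
\]
These are the values at $(d,d)$ and $(d,-d)$, for $\|d\|=1$, of
\[
Q(d',d)=(2\sigma-1)\|d'\|^2-2\langle d,\sigma d'-\delta d\rangle-\varepsilon\|\sigma d'-\delta d\|^2-a\|(1+\delta)d'-\delta d\|^2 .
\]
Therefore $Q(d',d)=\frac{c_+}4\|d'+d\|^2+b(\|d\|^2-\|d'\|^2)$ for some $b$. Comparing the coefficients of $\|d\|^2$ gives
\[
b\le b_0:=2\delta-\delta^2(\varepsilon+a).
\]

\emph{Step 2: descent.} Fix $\bar x\in\cS$ and set
\[
E_n=\|x_n-\bar x\|^2+2\delta\lambda_n\Phi(\bar x,x_{n-1})+a\|e_n\|^2-b\|d_n\|^2+2(\sigma-1)\lambda_{n-1}\beta_n .
\]
Add $2(\sigma-1)$ times \eqref{I} to \eqref{B}. Discard $2\sigma\lambda_n\beta_n'\ge0$, and use
\[
2\langle q_n,\sigma d_{n+1}-\delta d_n\rangle\ge-\|q_n\|^2/\varepsilon-\varepsilon\|\sigma d_{n+1}-\delta d_n\|^2 .
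\]
By Step 1, this yields
\begin{multline*}
E_{n+1}-E_n\le\frac{\|q_n\|^2-\bar\kappa^2\|e_n\|^2}{\varepsilon}
-2[(1+\delta)\lambda_n-\delta\lambda_{n+1}]\Phi(\bar x,x_n)\\
-2[\delta\lambda_n+(\sigma-1)\lambda_{n-1}]\beta_n .
\end{multline*}
Both square brackets are positive for large $n$, by Remark \ref{r1} and $\delta+\sigma>1$.

From now on, sums run over $3\le n\le N$, and $C$ denotes constants independent of $N$. Put $S_N=\sum\|d_n\|^2$ and $H_N=\sum\|e_n\|^2$. Since $\|e_n\|^2\ge(1+\delta)\|d_n\|^2-\delta\|d_{n-1}\|^2$, we have $H_N\ge S_N-C$. For $\alpha<\alpha'<\bar\kappa$, the step size rule gives $\|q_n\|^2\le\alpha'^2\|e_n\|^2+o(1)\|d_n\|^2$. Hence there is $c>0$ such that
\begin{equation}\label{desc}
\sum\|q_n\|^2/\varepsilon\le aH_N-cS_N+C,\qquad E_{N+1}\le C-cS_N .
\end{equation}

\emph{Step 3: a lower bound for $\sum E_n$.} Let $\rho=\min\{\delta,1\}\ge1-\sigma$ and
\[
Y_N=\sum\|x_n-\bar x\|^2,\qquad T_N=\|d_N\|^2+\sum\|d_n-d_{n-1}\|^2,\qquad B_N=2\sum\lambda_{n-1}\beta_n .
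\]
Identity \eqref{I} at the index $n-1$ says
\[
\|d_n\|^2-\|d_{n-1}\|^2+\|d_n-d_{n-1}\|^2+2\lambda_{n-1}\beta_n=-2\langle q_{n-1},d_n\rangle .
\]
Multiply by $\rho$ and sum. Young's inequality and \eqref{desc} give
\[
\rho(T_N+B_N)\le aH_N+\varepsilon\rho^2S_N+C .
\]
Summation by parts gives
\[
S_N=\langle d_N,x_N-\bar x\rangle-\sum_{n=3}^{N-1}\langle d_{n+1}-d_n,x_n-\bar x\rangle-\langle d_3,x_2-\bar x\rangle\le\sqrt{Y_NT_N}+C,
\]
so $2\sqrt\rho\,S_N\le Y_N+\rho T_N+C$. Combining the last estimates,
\[
\sum E_n\ge Y_N+aH_N-b_0S_N-\rho B_N\ge(2\sqrt\rho-\varepsilon\rho^2-b_0)S_N-C .
\]
The last coefficient equals $2\sqrt\delta-2\delta+a\delta^2$ for $\delta\le1$, and $\frac{\delta^2+6\delta+2}{K^2}-\frac1{2\delta}$ for $\delta\ge1$. It is positive in both cases, so $\sum E_n\ge-C$.

If $S_N$ were unbounded, \eqref{desc} would give $E_n\to-\infty$, a contradiction. Thus $\sum\|d_n\|^2<\infty$, and Lemma \ref{l3} applies.
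\end{proof}

\subsection{Sharp Constant Step Sizes}\label{s32}

Now let $\lambda_n\equiv\lambda$ and write $\alpha=\lambda L$. The Lipschitz inequality with constant $\alpha$ then holds for $\lambda F$ at points which the algorithm never visits. This is additional information, because the pairwise inequalities do not characterize finite subsets of graphs of monotone Lipschitz operators \cite{RTBG}. Values of $F$ at points other than $y_n$ also enter the last-iterate analyses \cite{GTG,COZ}.

We apply monotonicity along an auxiliary polygon with two vertices for each $y_n$. The subdifferential is handled by a Zames--Falb multiplier \cite{ZF}, and the passage from square-summable sequences to actual iterates uses the homotopy argument of Megretski and Rantzer \cite{MR}. See \cite{LRP} for the use of such control techniques in optimization.

The basic symbols are
\[
w=1-\bar z,\qquad s=|w|^2=2-z-\bar z\in[0,4],\qquad r=(1+\delta)\bar z-\delta\bar z^2 .
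\]
Thus $(wx)_n=d_n$ and $(rx)_n=y_{n-1}$. Expansion shows that
\begin{equation}\label{sym}
|r|^2=1+\delta(1+\delta)s,\qquad 2\re(\bar wr)=s(k-\delta s).
\end{equation}
We also use symbols of the form
\begin{equation}\label{RX}
R=R_0-\tau s,\quad X=s+\omega,\qquad\text{where}\quad \tau\ge0,\quad R_0>4\tau,\quad \omega>0,\quad \omega\ge4\alpha^2\tau^2 .
\end{equation}

\begin{lem}\label{l4}
Let $G:\cH\to\cH$ be monotone and $\alpha$-Lipschitz with $G(0)=0$, and let it act termwise on $\bH$. If \eqref{RX} holds and $y,V,P\in\bH$ satisfy $wy=RV+XP$, then
\[
2\langle wG(y),V\rangle+\langle XV,V\rangle+\alpha^2\langle XP,P\rangle\ge0 .
\]
\end{lem}

\begin{proof}
For $\xi\in\bH$ write $\xi'_n=\xi_{n+1}-\xi_n$ and $\xi^a_n=(\xi_{n+1}+\xi_n)/2$. Then $\|\xi'\|^2=\langle s\xi,\xi\rangle$ and $4\|\xi^a\|^2=\langle(4-s)\xi,\xi\rangle$. Put
\[
t=\alpha\tau,\quad \gamma=1+t^2,\quad \omega'=\omega-4t^2\ge0,\quad
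W=\frac{V^a+t\alpha P^a}{\gamma},\quad p^\pm=y+\gamma P'\pm2\tau\gamma W .
\]
Since $\gamma s+t^2(4-s)=s+4t^2$, the hypothesis gives
\[
p_n^+-p_n^-=4\tau\gamma W_n,\qquad p_n^--p_{n-1}^+=(R_0-4\tau)V_n+\omega'P_n .
\]
Monotonicity and the Lipschitz property therefore imply
\[
\langle G(p_n^+)-G(p_n^-),W_n\rangle\ge0,\qquad
\langle G(p_n^-)-G(p_{n-1}^+),V_n\rangle\ge-\alpha\omega'\|P_n\|\|V_n\| .
\]
Sum these inequalities over $n$. With $h^\pm=G(p^\pm)-G(y)$, the result is
\[
2\langle wG(y),V\rangle+\sum_\pm2\big\langle h^\pm,\pm(W-V^a)-\tfrac12V'\big\rangle+\omega'(\|V\|^2+\alpha^2\|P\|^2)\ge0 .
\]
Apply $2\langle h,\xi\rangle\le\|h\|^2/(2\gamma)+2\gamma\|\xi\|^2$, the bound $\|h^\pm\|\le\alpha\|p^\pm-y\|$, and the parallelogram law. They bound the middle sum by
\[
\gamma\big(\|V'\|^2+\alpha^2\|P'\|^2\big)+4\gamma\big(t^2\|W\|^2+\|W-V^a\|^2\big).
\]
As $W-V^a=t(\alpha P^a-tV^a)/\gamma$, the second term equals $4t^2(\|V^a\|^2+\alpha^2\|P^a\|^2)$. It remains to note that $\gamma s+t^2(4-s)+\omega'=X$.
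\end{proof}

The next lemma reduces convergence to two scalar conditions.

\begin{lem}\label{l5}
Let $R,X$ satisfy \eqref{RX}. Let $U$ and $m=\mu+\sum_{j\ge1}\mu_j|1-z^j|^2$ be symbols, with $\mu>0$ and $\mu_j\ge0$. Suppose that
\begin{itemize}
\item[(i)] the coefficients of $M:=sU+mr$ satisfy $M_j\le0$ for all $j\ne0$;
\item[(ii)] on the unit circle,
\[
\Pi_\alpha:=X^2|U|^2-2X\re(\bar wU)+\alpha^2|r-RU|^2-mX(k-\delta s)<0 .
\]
\end{itemize}
Then every sequence generated by \eqref{peg} with $\lambda_n\equiv\alpha/L$ satisfies $\sum\|d_n\|^2<\infty$.
\end{lem}

\begin{proof}
Fix $\bar x\in\cS$ and put
\[
G(\xi)=\lambda\big(F(\bar x+\xi)-F(\bar x)\big),\qquad f(\xi)=\lambda\Phi(\bar x,\bar x+\xi).
\]
Then $G$ is as in Lemma \ref{l4}. The function $f$ is convex and lower semicontinuous, and $f\ge f(0)=0$.

\emph{Step 1: an a priori estimate.} Let $t\in[0,1]$ and $\epsilon>0$. Suppose that $\xi,\chi\in\bH$ satisfy
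\begin{equation}\label{forced}
w\xi+\epsilon\xi+tG(r\xi)+v=\chi,\qquad v_n\in\partial f(\xi_n)\quad(n\in\mathbb Z).
\end{equation}
We claim that, for some $c>0$ independent of $t$ and $\epsilon$,
\begin{equation}\label{apriori}
c\|w\xi\|^2+\epsilon\mu\|\xi\|^2\le\langle\chi,M\xi\rangle .
\end{equation}

By \eqref{forced}, $v\in\bH$. Hence $0\le f(\xi_n)\le\langle v_n,\xi_n\rangle$ is summable, and
\[
\langle v,(1-z^j)\xi\rangle\ge\sum_n\big(f(\xi_n)-f(\xi_{n+j})\big)=0 .
\]
Since $M(1)=\mu$, condition (i) gives $M=\mu+\sum_{j\ne0}|M_j|(1-z^j)$. Therefore $\langle v,M\xi\rangle\ge0$ and $\langle\xi,M\xi\rangle\ge\mu\|\xi\|^2$.

Next let $y=r\xi$. Monotonicity gives $\langle G(y),my\rangle\ge0$. Apply Lemma \ref{l4} to $tG$, with $V=wU\xi$ and $P=X^{-1}w(r-RU)\xi$. We obtain
\[
2\langle tG(y),M\xi\rangle\ge2\langle tG(y),sU\xi\rangle\ge-\big\langle s\big(X|U|^2+\alpha^2X^{-1}|r-RU|^2\big)\xi,\xi\big\rangle .
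\]
By \eqref{sym}, $2\re(\bar wM)=s\,[2\re(\bar wU)+m(k-\delta s)]$. So Fact \ref{f4} and (ii) yield
\[
2\langle w\xi+tG(y),M\xi\rangle\ge-\langle sX^{-1}\Pi_\alpha\xi,\xi\rangle\ge2c\|w\xi\|^2,
\]
where $2c=\min(-\Pi_\alpha/X)>0$. Pairing \eqref{forced} with $M\xi$ proves \eqref{apriori}.

\emph{Step 2: square summability for $\epsilon>0$.} Let $\chi\in\bH$ vanish for $n<0$. There is exactly one pair of sequences $\xi,v$ which vanish for $n<0$ and satisfy \eqref{forced} termwise. It is given by
\[
\xi_n=J_\epsilon\big(\xi_{n-1}-tG((r\xi)_n)+\chi_n\big),\qquad J_\epsilon=((1+\epsilon)I+\partial f)^{-1}.
\]
Call $t$ \emph{good} if $\xi\in\bH$ for every such $\chi$. The value $0$ is good, because $J_\epsilon(0)=0$ and $J_\epsilon$ is $(1+\epsilon)^{-1}$-Lipschitz. For good $t$, \eqref{apriori} gives $\|\xi\|\le\Gamma\|\chi\|$ with $\Gamma=\max|M|/(\epsilon\mu)$.

Let $t$ be good, and let $\xi$ be the solution for another value $t'\in[0,1]$. On $[0,N]$ it agrees with the solution for $t$ whose input is $\chi+(t-t')G(r\xi)$, cut off after $N$. Writing $\|\cdot\|_N$ for the norm on $[0,N]$, we get
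\[
\|\xi\|_N\le\Gamma\big(\|\chi\|+|t-t'|\alpha K\|\xi\|_N\big).
\]
Thus $t'$ is good whenever $|t-t'|\le1/(2\Gamma\alpha K)$. Finitely many such steps show that $t=1$ is good.

\emph{Step 3: the limit $\epsilon\downarrow0$.} Given the iterates of \eqref{peg}, put $\xi_n=x_{n+1}-\bar x$ for $n\ge0$ and $\xi_n=0$ for $n<0$. Every set $\partial f(\xi_n)$ is nonempty. Hence $\xi$ satisfies \eqref{forced} termwise with $t=1$, $\epsilon=0$ and some $\chi$ supported in $\{0,1\}$. Let $\xi^\epsilon\in\bH$ be the solution with this $\chi$, with $t=1$ and with $\epsilon>0$.

We have $\|\xi^\epsilon_j\|\le\sqrt{j+1}\,\|w\xi^\epsilon\|$ for $j\ge0$, and the $M_j$ decay geometrically. So $\langle\chi,M\xi^\epsilon\rangle\le C\|w\xi^\epsilon\|$ with $C$ independent of $\epsilon$. By \eqref{apriori}, $\|w\xi^\epsilon\|\le C/c$. Finally,
\[
\xi_n=J_\epsilon\big(\xi_{n-1}-G((r\xi)_n)+\chi_n+\epsilon\xi_n\big),
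\]
and $J_\epsilon$ is nonexpansive. Induction on $n$ shows that $\xi^\epsilon_n\to\xi_n$ as $\epsilon\downarrow0$. Fatou's lemma completes the proof.
\end{proof}

We now explain how to reach $\kappa^*=\kappa^*(\delta)$. Let $z_*=e^{i\theta_*}$, where $\cos\theta_*=1/(2\delta)$ and $0<\theta_*<\pi/2$. At $z_*$ we have $s=s_*:=k/\delta$. Moreover,
\begin{equation}\label{rid}
r=\delta(1+\bar z)+\delta\bar z(s-s_*),\qquad \kappa^{*2}|r|^2-s=\kappa^{*2}(k-\delta s)/k .
\end{equation}
Since $\tan(\theta_*/2)=\delta\kappa^*$, it follows that $w=i\kappa^*r$ at $z_*$. Define
\[
D=X^2+\kappa^{*2}R^2,\qquad U^\circ=\frac{Xw+\kappa^{*2}Rr}{D},\qquad m^\circ=\frac{\kappa^{*2}(X/k-Rs)}{D}.
\]
Completing the square in $U$ and using \eqref{sym} and \eqref{rid}, we find
\begin{equation}\label{square}
\Pi_{\kappa^*}=D|U-U^\circ|^2+\delta X(s_*-s)(m^\circ-m).
\end{equation}
We shall impose the conditions
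\begin{equation}\label{tangent}
U(z_*)=U^\circ(z_*)=\frac{w}{X+i\kappa^*R}\bigg|_{z_*},\qquad m(z_*)=m^\circ(z_*).
\end{equation}

\begin{lem}\label{l6}
Under \eqref{tangent}, $\Pi_{\kappa^*}$ has a zero of order at least two at $s_*$, as a function of $s$. If $\Pi_{\kappa^*}<0$ for $s\in[0,4]\setminus\{s_*\}$, then $\Pi_\alpha<0$ on the circle for all $\alpha\in\,]0,\kappa^*[$.
\end{lem}

\begin{proof}
Both terms in \eqref{square} vanish to second order at $\theta_*$, and $ds/d\theta\ne0$ there. For the second claim, note that $\Pi_\alpha=\Pi_{\kappa^*}-(\kappa^{*2}-\alpha^2)|r-RU|^2$. At $z_*$ we have $r-RU=Xr/(X+i\kappa^*R)\ne0$.
\end{proof}

\begin{thm}\label{t2}
Let $\{x_n\}$ be generated by \eqref{peg} with $\lambda_n\equiv\lambda>0$. In each of the following cases, $\sum\|d_n\|^2<\infty$ and $\{x_n\}$ converges weakly to a solution of \eqref{vi}:
\begin{itemize}
\item[(a)] $1/2<\delta\le23/40$ and $\lambda L<\kappa^*(\delta)$;
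\item[(b)] $\delta\in I^*$ and $\lambda L<\kappa^*(\delta)$, where $I^*$ is an open interval that contains $\delta^*=(1+\sqrt5)/4$ and does not depend on the problem;
\item[(c)] $\delta\ge1$ and $\lambda L<\dfrac{2\delta-1}{2\delta^2}=\kappa^*(\delta)\sqrt{1-\dfrac1{4\delta^2}}$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{l3}, it suffices to verify the hypotheses of Lemma \ref{l5}.

\medskip
\emph{(a)} Let
\[
\psi(\delta)=\frac16\Big(\frac1\delta-\frac1K+\frac1{1+\delta}-2\Big),\qquad \eta=\max\{\psi(\delta),0\}.
\]
The function $\psi$ is convex and decreasing, with $\psi(1/2)=1/36$ and $\psi(11/20)<0$. Hence $\eta=0$ for $\delta\ge11/20$, and $\eta\le(11-20\delta)/36$ otherwise. Take $\tau=0$ and
\[
R=\frac{3K}2,\qquad X=s+\frac{s_*}2,\qquad m=\mu=\frac{1-2\delta^2}{3\delta^2K},\qquad U=\frac13-\eta\bar z(s-s_*).
\]
At $z_*$ we have $X+i\kappa^*R=3w$ and $D=9s_*$, which gives \eqref{tangent}. Apart from $M_0$, the only coefficients of $M$ that can be nonzero are
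\[
M_1=-\tfrac13-\eta,\quad M_{-1}=\tfrac{2(1+\delta)}\delta(\psi-\eta),\quad M_{-2}=\tfrac K\delta\eta-\delta\mu,\quad M_{-3}=-\eta .
\]
For $\delta\le11/20$ we have $K\eta/\delta\le1/9<\delta\mu$. So (i) holds throughout the interval.

When $\eta$ is replaced by $0$, $\Pi_{\kappa^*}$ is a polynomial of degree at most two in $s$. By Lemma \ref{l6} it equals $c_0(s-s_*)^2$, where
\[
c_0=\frac19-\frac13+\frac k{2\delta}+\delta\mu=\frac{16\delta^2-4\delta-3}{18\delta K}.
\]
This is negative for $1/2<\delta\le23/40$, which settles $\delta\ge11/20$. In general, \eqref{rid} gives
\[
D\big(\tfrac13-U^\circ\big)=(s-s_*)\Big[\frac{s+2s_*}3-1+\Big(1-\frac{3s_*}2\Big)\bar z\Big].
\]
Hence, by \eqref{square},
\[
\frac{\Pi_{\kappa^*}}{(s-s_*)^2}=c_0-\frac\eta3\big[s(5-2s_*-s)-5s_*\big]+\eta^2D\le c_0+\frac53\eta s_*+\eta^2D .
\]
For $\delta\le11/20$ we have $c_0<-0.017$ and $D\le18.3$. Also $\frac53\eta s_*\le(11-20\delta)(20\delta-10)/108\le1/432$. The right-hand side is thus less than $-0.017+1/432+18.3/1296<0$, and Lemma \ref{l6} gives (ii).

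\medskip
\emph{(b)} First let $\delta=\delta^*$. Then $s_*=3-\sqrt5$ and $\kappa^{*2}=10\sqrt5-22$. Take
\begin{gather*}
R=\frac{8-s}5,\qquad X=s+\frac{29}{500},\qquad m=\mu+\frac1{300}\sum_{j\ge5}\Big(\frac23\Big)^{j-5}|1-z^j|^2,\\
U=-\frac{49}{1000}\bar z+u_0+u_1z-\frac{z^3}{10(3-2z)} .
\end{gather*}
Condition \eqref{RX} holds for $\alpha\le\kappa^*$, since $4\kappa^{*2}/25<0.0578$. The real numbers $u_0,u_1,\mu$ are \emph{defined} by the linear equations \eqref{tangent}. Here and below, values marked $\approx$ and table entries have error less than $10^{-6}$:
\[
u_0\approx0.5542546,\qquad u_1\approx0.2143623,\qquad \mu\approx0.0408851 .
\]
With $\nu=\mu+1/50$, the coefficients of $M$ are
\begin{gather*}
M_1=2u_1-u_0,\qquad M_2=\tfrac1{30}-u_1,\qquad M_3=\tfrac\delta{300}-\tfrac2{45},\\
M_j=\big(\tfrac23\big)^{j-4}\big(\tfrac1{270}-\tfrac{3+\delta}{900}\big)\quad(j\ge4),\\
M_{-1}=(1+\delta)\nu-u_0-\tfrac{49}{500},\qquad M_{-2}=\tfrac{49}{1000}-\delta\nu\approx-0.000257,\\
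M_{-6}=-\tfrac{1+\delta}{300},\qquad M_{-j}=\big(\tfrac23\big)^{j-7}\tfrac{\delta-2}{900}\quad(j\ge7).
\end{gather*}
All of these are negative, and $M_{-3}=M_{-4}=M_{-5}=0$. So (i) holds.

Since $|3-2z|^2=1+6s$, the following functions become polynomials in $s$ after multiplication by $1+6s$. The table lists the coefficients of these products.
\[
\begin{array}{c|rrrrrr}
&1&s&s^2&s^3&s^4&s^5\\\hline
|U|^2&0.3839251&4.1778990&-1.0242466&-0.0045461&0.0147&0\\
2\re(\bar wU)&0&0.1463415&10.4636866&-3.1861738&0.3&0\\
2\re(\bar rU)&1.2392338&11.3446527&3.6805860&-9.6539079&2.7630789&-0.2427051\\
m&0.0408851&0.7953108&-1.1&0.89&-0.28&0.03
\end{array}
\]
Thus $(1+6s)\Pi_{\kappa^*}$ is a polynomial of degree seven. By Lemma \ref{l6}, it is exactly divisible by $(s-s_*)^2$. The division gives $(1+6s)\Pi_{\kappa^*}=-(s-s_*)^2p(s)$, where, coefficientwise,
\[
p(s)\approx0.000252-0.002285s+0.529741s^2-0.578190s^3+0.209172s^4-0.024271s^5 .
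\]
Rounding every coefficient downwards, we obtain for $s\ge0$
\begin{align*}
p(s)&\ge0.00025-0.0023s+0.5297s^2-0.5782s^3+0.20917s^4-0.02428s^5\\
&=[0.00025-0.0023s+0.006s^2]+s^2(s-2.3)^2[0.097482-0.02428s]\\
&\qquad+s^2[0.00802022-0.0013416s].
\end{align*}
The equality is exact. The first bracket has negative discriminant, and the other two are positive on $[0,4]$. Hence $p>0$ on $[0,4]$, and Lemma \ref{l6} gives (ii).

For $\delta$ near $\delta^*$, keep the same formulas and define $u_0,u_1,\mu$ again by \eqref{tangent}. These numbers and the coefficients of $p$ are continuous in $\delta$. Only finitely many strict inequalities were used, together with $\min_{[0,4]}p>0$. They all persist on an open interval $I^*$.

\medskip
\emph{(c)} Put $\alpha_0=k/(2\delta^2)$ and $Z=\frac2k(\delta-(\delta-1)z)$. For small $\mu>0$ take
\[
\tau=0,\qquad R=2/k,\qquad X=s+\mu^2,\qquad m=\mu,\qquad U=1/Z .
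\]
Then $U=\frac k{2\delta}\sum_{j\ge0}(1-1/\delta)^jz^j$. These coefficients form a convex sequence, so $M_j\le0$ for $j\ge1$. Also $M_{-1}=(1+\delta)\mu-k/(2\delta)$, $M_{-2}=-\delta\mu$, and $M_j=0$ for $j<-2$. So (i) holds for small $\mu$.

We have $2\re(wZ)=2s$ and $rZ-R=-w^2/\alpha_0$. Therefore
\[
|Z|^2\Pi_\alpha=\mu^4-(1-\alpha^2/\alpha_0^2)s^2-\mu(s+\mu^2)(k-\delta s)|Z|^2 .
\]
For $s\le1/2$ we have $k-\delta s\ge1/2$ and $|Z|\ge2/k$, so this is at most $\mu^4-2\mu^3/k^2$. For $s\ge1/2$ it is at most $-(1-\alpha^2/\alpha_0^2)/4+O(\mu)$. Hence (ii) holds for small $\mu$.
\end{proof}

\subsection{Ergodic Convergence Rate}\label{s33}

The averages used in \cite{M18,CLBY} keep their rate in the enlarged ranges.

\begin{thm}\label{t3}
Under the hypotheses of Theorem \ref{t1} or Theorem \ref{t2}, choose $n_1\ge2$ such that $\delta\lambda_{n+1}\le(1+\delta)\lambda_n$ for $n\ge n_1$. For $j\ge n_1$ put
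\[
\Lambda_j=\delta\lambda_{n_1}+\sum_{n=n_1}^j\lambda_n,\qquad
\hat x_j=\frac1{\Lambda_j}\Big((1+\delta)\lambda_{n_1}x_{n_1}+\sum_{n=n_1+1}^j\lambda_ny_n\Big).
\]
Then $\hat x_j\in\dom g$ and $1/\Lambda_j=O(1/j)$. There is a constant $C$, independent of $x$ and $j$, such that
\[
\Phi(x,\hat x_j)\le\frac{\|x_{n_1}-x\|^2+2\delta\lambda_{n_1}\Phi(x,x_{n_1-1})+C}{2\Lambda_j},\qquad\forall x\in\dom g .
\]
Moreover, $\min_{1\le n\le j}\dist(0,F(x_n)+\partial g(x_n))=o(j^{-1/2})$.
\end{thm}

\begin{proof}
The number $C=2\sum_{n\ge n_1}|\langle q_n-d_n,d_{n+1}-\delta d_n\rangle|$ is finite. Put $\pi_n=(1+\delta)\lambda_n-\delta\lambda_{n+1}$ for $n_1\le n<j$, and $\pi_j=(1+\delta)\lambda_j$. These weights are nonnegative, with $\sum\pi_n=\Lambda_j$ and $\sum\pi_nx_n=\Lambda_j\hat x_j$. Summing \eqref{B} bounds $2\sum\pi_n\Phi(x,x_n)$ by the numerator above. The first claim now follows from the convexity of $\Phi(x,\cdot)$. The last one holds because the residuals in \eqref{res} are square summable.
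\end{proof}

\section{Further Discussion}\label{s4}

The matching negative result is the rotation example of \cite[Example 2.1]{OTL}. We include a short proof.

\begin{prop}\label{p1}
Let $\cH=\mathbb R^2\cong\mathbb C$, $F(x)=iLx$, $g=0$, $x_0\ne0$ and $\lambda_n\equiv\alpha/L>0$. If $0\le\delta\le1/2$, or if $\delta>1/2$ and $\alpha\ge\kappa^*(\delta)$, then the iterates \eqref{peg} do not converge to the solution $0$.
\end{prop}

\begin{proof}
The characteristic polynomial of the recursion is $\zeta^2+a_1\zeta+a_0$, with $a_1=-1+i\alpha(1+\delta)$ and $a_0=-i\alpha\delta$. By the Schur--Cohn test, both roots can lie in the open unit disc only if
\[
0<(1-|a_0|^2)^2-|a_1-a_0\bar a_1|^2=\alpha^2(k-\alpha^2\delta^2K).
\]
This fails under either hypothesis, so some root satisfies $|\zeta_1|\ge1$. The other root $\zeta_2$ differs from $1$, because $1+a_1+a_0=i\alpha$. Hence $x_n-\zeta_2x_{n-1}=\zeta_1^n(1-\zeta_2)x_0$ does not tend to $0$.
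\end{proof}

On this example, the rule of Algorithm \ref{alg} with $\lambda_0=\alpha/L$ and $\phi_n\equiv1$ produces $\lambda_n\equiv\alpha/L$. So the range $\delta>1/2$ in Theorem \ref{t1} is exact. By Lemma \ref{l1}, its bound on $\alpha$ cannot be improved by a factor larger than $\sqrt{7/5}$.

For constant steps, call $(\delta,\alpha)$ \emph{admissible} if \eqref{peg} with $\lambda_n\equiv\alpha/L$ converges weakly to a solution, from every starting point, for every solvable problem satisfying (A1) and (A2).

\begin{cor}
Let $\alpha>0$. For $\delta\in\,]1/2,23/40]\cup I^*$, the pair $(\delta,\alpha)$ is admissible if and only if $\alpha<\kappa^*(\delta)$. Moreover, $(\delta,\alpha)$ is admissible for some $\delta\ge0$ if and only if
\[
\alpha<\sqrt{10\sqrt5-22},
\]
and $\delta^*=(1+\sqrt5)/4$ is the only parameter that admits all these $\alpha$.
\end{cor}

\begin{proof}
The derivative of $\log\kappa^*$ is $(1+2\delta-4\delta^2)/(\delta kK)$, so $\delta^*$ is the unique maximizer of $\kappa^*$. Now combine Theorem \ref{t2} with Proposition \ref{p1}.
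\end{proof}

\section{Conclusions}\label{s5}

The adaptive method of \cite{CLBY} converges without correction for every $\delta>1/2$, with a larger step size parameter and for every proper lower semicontinuous convex $g$. No smaller $\delta\ge0$ is possible. For constant steps, the optimal extrapolation parameter is $(1+\sqrt5)/4$, and the exact threshold there is $\sqrt{10\sqrt5-22}/L$.

Two gaps remain. For the adaptive rule, we have only located the best bound on $\alpha$ between $\bar\kappa(\delta)$ and $\kappa^*(\delta)$. The proof of Theorem \ref{t2} does not carry over, since that rule controls the Lipschitz quotient only at consecutive points $y_n$. For constant steps and $\delta$ outside the two intervals, we have not proved that $\kappa^*(\delta)$ is attained, although Theorem \ref{t2}(c) shows that the relative gap is $O(\delta^{-2})$ as $\delta\to\infty$.

\end{document}
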